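\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1:} }{\hspace*{\fill}$\Box$\par\smallskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Greedy Play and Equilibrium in Monotone Congestion Games with Arbitrary Strategy Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kuniavsky and Smorodinsky proved that, on a symmetric and subset-free congestion game form, greedy profiles and pure Nash equilibria coincide for all monotone (strictly decreasing) payoffs exactly when the form is tree representable. We remove both hypotheses on the form. The two concepts coincide for all monotone payoffs if and only if the form is a product of symmetric forms played by subgroups of the players, the shared factors are tree representable, and the incidence graph of players and nontrivial factors is a forest. We also characterize the forms on which greedy profiles are always equilibria, and prove versions of both results for positive latencies. For symmetric forms with two or more players we obtain a trichotomy: the two sets are always equal, or greedy profiles are always equilibria but not conversely, or the sets are disjoint in some game. For asymmetric forms with explicitly listed strategies our conditions can be tested in polynomial time, whereas it is coNP-hard to decide whether all equilibria, or at least one, are always greedy.
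\end{abstract}

\section{Introduction}

Users of a congested system often differ in what they can do: drivers have different destinations, and jobs have access to different machines. This paper asks when such users, arriving one at a time and choosing myopically, produce exactly the Nash equilibria of their game.

A {\em congestion game form} is a triple $F=(N,R,(\Sigma^i)_{i\in N})$. Here $N=\{1,\dots,n\}$, with $n\ge2$, is the set of players, $R$ is a finite set of resources, and the strategy set $\Sigma^i$ is a nonempty family of subsets of $R$. The empty strategy is allowed. The {\em support} of a family is the union of its members. We write $R^i$ for the support of $\Sigma^i$, and discard resources outside $\bigcup_iR^i$. The form is {\em symmetric} if all $\Sigma^i$ equal one family $\Sigma$. A family is {\em subset-free} if no member contains another, and a form is subset-free if every $\Sigma^i$ is.

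A {\em monotone game} on $F$ assigns to each resource a strictly decreasing payoff function $P_r:\{1,\dots,n\}\to\mathbb R$. In a profile $s=(s^i)_{i\in N}$, let $c(s)_r$ be the number of players using $r$. Player $i$ receives $\sum_{r\in s^i}P_r(c(s)_r)$. All games below are monotone, and $\G(F)$ is the class of all such games on $F$. A game is {\em affine} if all $P_r$ are affine. It is a {\em latency game} if all $P_r$ are negative, in which case we speak of the costs $\ell_r=-P_r$.

The set of pure Nash equilibria of $G$ is $NE(G)$. A profile is {\em greedy} if the players can be ordered so that each strategy is a best response to the earlier ones, the later players being absent. The set of greedy profiles, over all orders and all ways of breaking ties, is $Z(G)$.

\subsection{Known Results}

Rosenthal \cite{Ros} showed that a unilateral deviation changes the deviator's payoff by the same amount as it changes the potential
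\[
\Phi(s)=\sum_{r\in R}\sum_{k=1}^{c(s)_r}P_r(k).
\]
Thus maximizers of $\Phi$ are equilibria, and $NE(G)\ne\emptyset$.

Fotakis, Kontogiannis and Spirakis \cite{FKS} proved that $Z(G)\subseteq NE(G)$ in symmetric games on series-parallel networks, and gave counterexamples on networks that are not series-parallel. This parallels the result of Bein, Brucker and Tamir \cite{BBT} on greedy algorithms for minimum cost flows. Fotakis \cite{Fot} showed that on extension-parallel networks every best response sequence ends within $n$ steps. The path sets of these networks are the subset-free tree representable families of Holzman and Law-Yone \cite{HL97,HL03}.

The closest work is that of Kuniavsky and Smorodinsky \cite{KS}. Their main theorem says that a symmetric subset-free form satisfies $Z(G)=NE(G)$ for all monotone games if and only if it is tree representable. Groenland and Sch\"afer \cite{GS} later gave a short proof of the equality on extension-parallel networks and extended it to limited lookahead in generic games. They also showed that greedy profiles optimize the potential on series-parallel networks. In all these results the players have the same strategy set.

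For a different property, immunity to Braess's paradox in nonatomic games, characterizations without symmetry are known. See Chen, Diao and Hu \cite{CDH} for networks and Chen, Wang and Yu \cite{CWY} for arbitrary strategy sets.

\subsection{Our Contribution}

Theorem \ref{main} characterizes all forms, symmetric or not and subset-free or not, on which $Z(G)=NE(G)$ for every monotone game. It contains the theorem of \cite{KS} as a special case. The general answer involves a condition that is invisible under symmetry: the pattern in which players share resources must have no cycles.

The same theorem characterizes the forms on which $Z(G)\subseteq NE(G)$ for every monotone game. The key is an exchange property of strategy sets. It holds for series-parallel networks, but also for distributive lattices, so greedy play reaches equilibrium on a strictly larger class than that of \cite{FKS}.

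We then treat the two other natural guarantees, $NE(G)\subseteq Z(G)$ and $Z(G)\cap NE(G)\ne\emptyset$. On symmetric forms they are equivalent to the first two, respectively (Theorem \ref{sym}). On asymmetric forms they are coNP-hard to recognize (Theorem \ref{complexity}). Theorem \ref{latency} gives the two characterizations when only latency games are allowed.

Section 2 gives examples. Section 3 defines the conditions and describes the families with the exchange property. Section 4 states and proves the main results.

\section{Examples}

We write $AB$ for the strategy $\{A,B\}$. The claims about all games in the first two examples follow from Theorem \ref{main}.

\begin{example}\label{excycle}
A cycle of players creates an equilibrium that is not greedy.

\normalfont
There are three players and three pairs of resources $\{A_l,B_l\}$, with indices modulo $3$. Player $l$ chooses one resource from pair $l$ and one from pair $l-1$.
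\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Number of users & $A_l$ & $B_l$\\ \hline
1 & 3 & 2\\ \hline
2 & 1 & 0\\ \hline
\end{tabular}
\end{center}
The profile in which each player $l$ chooses $A_lB_{l-1}$ is an equilibrium. It is not greedy, since whoever arrives first takes two $A$ resources.

Now delete one of the three pairs from the form. Then $Z(G)=NE(G)$ for all payoffs, although one player still has a strategy set that is not tree representable.
\end{example}

\begin{example}\label{exlattice}
Greedy play reaches equilibrium without a network.

\normalfont
Let all players have the strategy set $\{\emptyset,A,B,AB,ABC\}$. Think of $C$ as an activity with two prerequisites. This family is closed under union and intersection, and $Z(G)\subseteq NE(G)$ for all payoffs. If the empty strategy is removed, there is a game with $Z(G)\cap NE(G)=\emptyset$.
\end{example}

\begin{example}\label{exasym}
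Every equilibrium is greedy, but not conversely.

\normalfont
Player 1 chooses $A$ or $B$, and player 2 must choose $A$. In every game, every equilibrium is obtained greedily by letting player 2 arrive first. With the payoffs of Example \ref{excycle}, the opposite order gives $(A,A)$, which is not an equilibrium. By Theorem \ref{sym}, no symmetric form behaves in this way.
\end{example}

\section{Aligned Forms and Exchangeable Strategy Sets}

For families with disjoint supports, let $\Sigma\otimes\Sigma'=\{t\cup t':t\in\Sigma,\ t'\in\Sigma'\}$. The empty product is $\{\emptyset\}$. The {\em trace} of $\Sigma$ on a set $D$ is $\Sigma|_D=\{t\cap D:t\in\Sigma\}$.

The {\em owners} of a resource $r$ are the players in $N(r)=\{i:r\in R^i\}$. A {\em cell} is an equivalence class of resources with the same owners. We write $N(C)$ for the owners of a cell $C$, and call $C$ {\em shared} if $|N(C)|\ge2$. The form is {\em aligned} if there are families $\Sigma_C\subseteq2^C$ such that
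\[
\Sigma^i=\bigotimes_{C:\ i\in N(C)}\Sigma_C\qquad\text{for every } i\in N.
\]
In words, each player chooses independently in each of her cells, and all owners of a cell have the same options there. This resembles the conditions on coinciding blocks of multicommodity networks in \cite{CDH,CLN}.

The {\em incidence graph} of an aligned form is bipartite. Its vertices are the players and the cells with $|\Sigma_C|\ge2$, and each such cell is joined to its owners. A symmetric form has at most one cell, so it is aligned and its incidence graph is a forest.

Say that $D\subseteq R$ {\em splits} $\Sigma$ if $(t\cap D)\cup(u\setminus D)\in\Sigma$ for all $t,u\in\Sigma$.

\begin{lemma}\label{pairwise}
Suppose that for all $i\ne j$ the set $R^j$ splits $\Sigma^i$, and $\Sigma^i$ and $\Sigma^j$ have the same trace on $R^i\cap R^j$. Then $F$ is aligned.
\end{lemma}

\begin{proof}
The sets that split $\Sigma^i$ are closed under complement. They are also closed under intersection: if $x=(t\cap D)\cup(u\setminus D)$, then $(x\cap D')\cup(u\setminus D')$ agrees with $t$ on $D\cap D'$ and with $u$ elsewhere. They include $R^1,\dots,R^n$, and hence every cell. Replacing one cell at a time shows that $\Sigma^i$ is the product of its traces on the cells. Two owners $i,j$ of $C$ have the same trace on $C$, as $C\subseteq R^i\cap R^j$.
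\end{proof}

We use three classes of strategy sets.

A family is {\em tree representable} if there is a rooted tree, whose non-root nodes carry distinct resources, such that each strategy is the set of resources on the path from the root to some node. A {\em bad configuration} consists of strategies $g,t,u$ and resources $a,b\in g$ with $a\in t\setminus u$ and $b\in u\setminus t$. By \cite{HL97}, a family is tree representable if and only if it has no bad configuration. (The empty strategy affects neither condition.)

A family is {\em series-parallel} if it can be built from families $\{\{r\}\}$ by products and unions of families with disjoint supports. These are the path sets of two-terminal series-parallel networks.

A family $\Sigma$ is {\em exchangeable} if for all $g,t,u\in\Sigma$ there are $t',u'\in\Sigma$ with
\begin{equation}\label{exchange}
t'\cup u'=t\cup u,\qquad t'\cap u'=t\cap u,\qquad g\cap(t\cup u)\subseteq t'.
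\end{equation}
Thus two players can redistribute their resources, without changing any congestion, so that one of them holds everything they jointly use of $g$. We call this {\em exchanging $t,u$ towards $g$}. A tree representable family is exchangeable, because $g\cap t$ and $g\cap u$ are nested, so one of $(t,u)$ and $(u,t)$ serves as $(t',u')$.

\subsection{When is a strategy set exchangeable?}

Let $L$ be a nonempty family of subsets of $\{1,\dots,k\}$ closed under union and intersection, and let $\Sigma_1,\dots,\Sigma_k$ have disjoint supports. Their {\em lattice composition} is
\[
L[\Sigma_1,\dots,\Sigma_k]=\Bigl\{\bigcup_{j\in J}t_j:\ J\in L,\ t_j\in\Sigma_j\Bigr\}.
\]
The product is the case $L=\{\{1,\dots,k\}\}$.

\begin{theorem}\label{structure}
A nonempty family is exchangeable if and only if it can be built from families $\{\{r\}\}$ by lattice compositions and unions of families with disjoint supports. A subset-free family with nonempty support is exchangeable if and only if it is series-parallel.
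\end{theorem}

Call two distinct resources {\em adjacent} if some member of $\Sigma$ contains both, and let $\Gamma$ be the resulting graph on the support. Studying the cliques and induced paths of $\Gamma$ is a method from the theory of read-once functions \cite{Gur,KLNSW}. We use Seinsche's theorem \cite{Sei}: if a graph on at least two vertices has no induced path on four vertices, then it or its complement is disconnected.

\medskip
\begin{proof}
We first check that both operations preserve exchangeability. In a union, either $g,t,u$ belong to one part, or $g$ is disjoint from $t$ or from $u$. In the latter case $(t,u)$ or $(u,t)$ works. In a lattice composition, let $t$ and $u$ have index sets $J$ and $J'$. For $j\in J\cap J'$, exchange $t_j,u_j$ towards the part of $g$ in the support of $\Sigma_j$, leaving them unchanged if that part is empty. For $j\in J\triangle J'$, give the single piece to $t'$. The results have index sets $J\cup J'$ and $J\cap J'$, and satisfy (\ref{exchange}).

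Conversely, let $\Sigma$ be exchangeable. We induct on the size of its support. If this is at most one, $\Sigma$ is a lattice composition with $k=1$. Otherwise we use three facts.
\begin{enumerate}
\item[(i)] Every trace of $\Sigma$ is exchangeable, and so is every subfamily $\{x\in\Sigma:A\subseteq x\subseteq B\}$. This is immediate from (\ref{exchange}).
\item[(ii)] Every clique $K$ of $\Gamma$ lies in a strategy. For $|K|\ge3$, take distinct $a,b\in K$ and, by induction, strategies $t\supseteq K\setminus\{a\}$ and $u\supseteq K\setminus\{b\}$. Exchanging them towards a strategy containing $a,b$ gives $t'\supseteq K$. Hence we may exchange towards any clique.
\item[(iii)] $\Gamma$ has no induced path $a,b,c,d$. Otherwise exchange $t\ni a,b$ and $u\ni c,d$ towards $\{b,c\}$. Then $t'$ contains neither $a$ nor $d$, so $u'$ contains both, a contradiction.
\end{enumerate}

If $\Gamma$ is disconnected, partition its vertices into two nonempty sets with no edge between them. Each strategy lies in one of these sets. By (i), $\Sigma$ is a union of two exchangeable families with smaller, disjoint supports.

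Otherwise the complement of $\Gamma$ has components $X_1,\dots,X_k$ with $k\ge2$. Resources in different $X_j$ are adjacent. By Seinsche's theorem, each $X_j$ is a singleton or induces a disconnected subgraph of $\Gamma$. We claim that for $X=X_j$,
\begin{equation}\label{swap}
t,u\in\Sigma\text{ both meet }X\quad\Longrightarrow\quad(t\setminus X)\cup(u\cap X)\in\Sigma.
\end{equation}
This is trivial if $|X|=1$. Suppose $t\cap X$ and $u\cap X$ lie in different components of $\Gamma[X]$. Exchange $t,u$ towards the clique $(t\setminus X)\cup(u\cap X)$. This gives a strategy $v$ with $v\cap X=u\cap X$ and $v\setminus X\supseteq t\setminus X$. Next exchange $t,v$ towards the clique $(v\setminus X)\cup(t\cap X)$. The first resulting strategy must equal this clique, so the second is $(t\setminus X)\cup(u\cap X)$. If $t\cap X$ and $u\cap X$ lie in the same component, apply this twice, passing through a strategy that meets another component. This proves (\ref{swap}).

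Let $\Lambda_j$ be the family of nonempty members of $\Sigma|_{X_j}$. Let $L$ consist of the sets $\{j:t\cap X_j\ne\emptyset\}$ for $t\in\Sigma$. By (\ref{swap}), $\Sigma$ consists of all unions $\bigcup_{j\in J}t_j$ with $J\in L$ and $t_j\in\Lambda_j$. Fix $y_j\in\Lambda_j$ and put $y_J=\bigcup_{j\in J}y_j$. For $J,J'\in L$, exchanging $y_J,y_{J'}$ towards the clique $y_{\{1,\dots,k\}}$ gives $y_{J\cup J'}$ and $y_{J\cap J'}$. So $L$ is closed under union and intersection.

If $J\setminus\{j\}\in L$ for all $J\in L$, put $\Sigma_j=\Lambda_j\cup\{\emptyset\}=\Sigma|_{X_j}$. Otherwise put $\Sigma_j=\Lambda_j$. In that case choose $J\in L$ with $J\setminus\{j\}\notin L$, and note that $\Sigma_j$ is the trace on $X_j$ of $\{x\in\Sigma:x\setminus X_j=y_{J\setminus\{j\}}\}$. In both cases $\Sigma_j$ is exchangeable by (i). We added $\emptyset$ only at indices that can be deleted from any member of $L$, so $\Sigma=L[\Sigma_1,\dots,\Sigma_k]$. This completes the induction.

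If $\Sigma$ is subset-free, then $L$ has only one member, since $J\ne J'$ would give $y_{J\cap J'}\subsetneq y_{J\cup J'}$. The composition is then a product. The parts of the union or product are again subset-free with nonempty supports, and the second assertion follows by the same induction.
\end{proof}

\section{Main Result}

\begin{theorem}\label{main}
Let $F$ be any congestion game form.
\begin{enumerate}
\item[(a)] $Z(G)\subseteq NE(G)$ for all $G\in\G(F)$ if and only if $F$ is aligned and $\Sigma_C$ is exchangeable for every shared cell $C$.
\item[(b)] $Z(G)=NE(G)$ for all $G\in\G(F)$ if and only if $F$ is aligned, $\Sigma_C$ is tree representable for every shared cell $C$, and the incidence graph is a forest.
\end{enumerate}
In each part, if the condition on $F$ fails then there is an affine counterexample.
\end{theorem}

For symmetric forms we can say more.

\begin{theorem}\label{sym}
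Let $F$ be symmetric, with strategy set $\Sigma$ and any fixed number $n\ge2$ of players. Exactly one of the following holds.
\begin{enumerate}
\item $\Sigma$ is tree representable, and $Z(G)=NE(G)$ for all $G\in\G(F)$.
\item $\Sigma$ is exchangeable but not tree representable. Then $Z(G)\subseteq NE(G)$ for all $G\in\G(F)$, and the inclusion is strict for some affine $G$.
\item $\Sigma$ is not exchangeable, and $Z(G)\cap NE(G)=\emptyset$ for some affine $G\in\G(F)$.
\end{enumerate}
In particular, if $NE(G)\subseteq Z(G)$ for all $G\in\G(F)$, then equality always holds. If $Z(G)\cap NE(G)\neq\emptyset$ for all $G\in\G(F)$, then $Z(G)\subseteq NE(G)$ always holds.
\end{theorem}

These counterexamples may use payoffs of both signs. For latency games, let $F_{\min}$ be the form obtained by keeping only the inclusion-minimal members of each $\Sigma^i$ and discarding the resources that become unused.

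\begin{theorem}\label{latency}
Let $F$ be any congestion game form.
\begin{enumerate}
\item[(a)] $Z(G)\subseteq NE(G)$ for all latency games on $F$ if and only if $F_{\min}$ is aligned and the family of each of its shared cells is series-parallel.
\item[(b)] $Z(G)=NE(G)$ for all latency games on $F$ if and only if $F_{\min}$ satisfies the condition of Theorem \ref{main}(b).
\item[(c)] Suppose $F_{\min}$ is symmetric and its strategy set is neither $\{\emptyset\}$ nor series-parallel. Then for every $M$ there is a latency game on $F$ in which every greedy profile has a player who can reduce her cost by a factor greater than $M$.
\end{enumerate}
\end{theorem}

Without symmetry, the other two guarantees have no efficiently testable characterization unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{complexity}
Let $F$ be given by explicit lists of strategies. Both conditions of Theorem \ref{main} can be tested in polynomial time. It is coNP-hard to decide whether $NE(G)\subseteq Z(G)$ for all $G\in\G(F)$, and also whether $Z(G)\cap NE(G)\ne\emptyset$ for all $G\in\G(F)$. Hardness holds even for subset-free forms with two strategies per player and at most two owners per resource.
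\end{theorem}

Sections \ref{secsuff} and \ref{secnec} prove Theorems \ref{main} and \ref{sym}. Sections \ref{seclat} and \ref{seccomp} prove the other two.

One observation is used throughout. A game on an aligned form is a sum of symmetric {\em cell games}, one for each cell $C$, with players $N(C)$ and strategy set $\Sigma_C$. A strategy is a best response exactly when it is one in each cell. So a profile is an equilibrium exactly when it is one in every cell game. It is greedy for a given order exactly when it is greedy in every cell game for the induced order.

\subsection{The Conditions are Sufficient}\label{secsuff}

Write $\one_A$ for the indicator vector of $A$. In a symmetric game, fixing one player at $g$ leaves a {\em residual game} for the others, with payoffs $P_r(k+\one_g(r))$. It is monotone and has the same strategy set. Its potential differs from $\Phi(g,\cdot)$ by a constant.

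For series-parallel networks the next lemma is known \cite{FKS}, \cite[Proposition 16]{GS}.

\begin{lemma}\label{potential}
In a symmetric game with an exchangeable strategy set, every greedy profile maximizes $\Phi$, and so is an equilibrium.
\end{lemma}

\begin{proof}
We induct on the number $m$ of players, the case $m=1$ being clear. Let $g$ be the first choice in the greedy profile, and let $s$ maximize $\Phi$. For $j=2,\dots,m$ in turn, exchange the current $s^1$ and $s^j$ towards $g$, giving $t'$ to player 1. Congestions do not change, so $s$ remains a maximizer. At the end nobody uses a resource of $g\setminus s^1$. Replacing $s^1$ by $g$ therefore changes $\Phi$ by
\[
\sum_{r\in g\setminus s^1}P_r(1)-\sum_{r\in s^1\setminus g}P_r(c(s)_r)\ \ge\ \sum_{r\in g}P_r(1)-\sum_{r\in s^1}P_r(1)\ \ge\ 0 .
\]
Thus some maximizer has a player at $g$. The rest of the greedy profile is greedy in the residual game, so by induction it maximizes $\Phi(g,\cdot)$.
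\end{proof}

The next lemma is proved in \cite{KS} for subset-free families. The argument of \cite[Theorem 6]{GS} does not need that hypothesis, and we include it for completeness.

\begin{lemma}\label{tree}
In a symmetric game with a tree representable strategy set, every equilibrium is greedy.
\end{lemma}

\begin{proof}
Let $s$ be an equilibrium, and let $g$ be optimal for a player who is alone. There is no bad configuration, so the sets $g\cap s^i$ form a chain. Choose $i$ with $g\cap s^i$ largest. Nobody uses a resource of $g\setminus s^i$, and $i$ does not gain by moving to $g$. Hence
\[
\sum_{r\in g\setminus s^i}P_r(1)\le\sum_{r\in s^i\setminus g}P_r(c(s)_r)\le\sum_{r\in s^i\setminus g}P_r(1).
\]
So $s^i$ is also optimal for a player who is alone. Let $i$ arrive first. The others are in equilibrium in the residual game, and induction finishes the proof.
\end{proof}

\begin{proposition}\label{suff}
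The conditions in both parts of Theorem \ref{main} are sufficient.
\end{proposition}

\begin{proof}
In a cell with one owner, greedy profiles and equilibria are the same. So (a) follows by applying Lemma \ref{potential} to each shared cell.

Under the condition of (b), part (a) gives $Z(G)\subseteq NE(G)$. Let $s\in NE(G)$. For each cell with $|\Sigma_C|\ge2$ there is a linear order $<_C$ on $N(C)$ for which $s$ is greedy in that cell, by Lemma \ref{tree} if $C$ is shared and trivially otherwise. In the remaining cells every order works. It suffices to find an order of $N$ that extends all the $<_C$.

If there is none, take a shortest cycle $i_1<_{C_1}i_2<_{C_2}\cdots<_{C_k}i_1$. Cyclically consecutive cells are distinct, since otherwise transitivity would shorten the cycle. Then $i_1,C_1,i_2,\dots,C_k,i_1$ is a closed walk in the incidence graph that never immediately retraces an edge. A forest has no such walk.
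\end{proof}

\subsection{The Conditions are Necessary}\label{secnec}

For $w\in\mathbb R^R$ put $w(t)=\sum_{r\in t}w_r$. Call $w$ {\em generic} if distinct subsets of $R$ have distinct weights. For $A\subseteq R$, let $G(w,A)$ be the affine game with
\[
P_r(k)=\begin{cases}w_r+M\,(|N(r)|-k),&r\in A,\\ w_r-\varepsilon k,&r\notin A.\end{cases}
\]
Here $\varepsilon>0$ is too small to reverse any strict comparison between weights of sets, and $M>2\sum_r(|w_r|+\varepsilon n)$. A resource of $A$ pays a bonus of at least $M$ unless all its owners use it, and then the bonus is zero.

\begin{lemma}\label{align}
If $Z(G)\subseteq NE(G)$ for all affine $G\in\G(F)$, then $F$ is aligned.
\end{lemma}

\begin{proof}
Fix $i\ne j$ and put $D=R^i\cap R^j$. For generic $w$, let $\beta^i(w)$ be the member of $\Sigma^i$ of largest weight. We first show that
\begin{equation}\label{agree}
\beta^i(w)\cap D=\beta^j(w)\cap D.
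\end{equation}
Let $a\in\beta^j(w)\cap D$, and let the players of $G(w,\{a\})$ arrive with $j$ last. Every earlier owner of $a$, including $i$, takes $a$ because of the bonus. Player $j$ is offered no bonus and chooses $\beta^j(w)$, which contains $a$. Now $i$ has no bonus either, so her unique best response is $\beta^i(w)$. The profile is an equilibrium by assumption, so $a\in\beta^i(w)$. Interchanging $i$ and $j$ gives (\ref{agree}).

Let $t,u\in\Sigma^i$. Choose a generic $w$ that is positive on $t$ and negative elsewhere. Then $\beta^i(w)=t$, so $t\cap D\in\Sigma^j|_D$ by (\ref{agree}). By symmetry the two traces on $D$ agree.

Now change $w$ only on $R^i\setminus D$, to obtain a generic $w'$ whose entries there are very large in absolute value and are positive exactly on $u\setminus D$. Then $\beta^i(w')\setminus D=u\setminus D$. No weight in $R^j$ has changed, so $\beta^j(w')=\beta^j(w)$, and (\ref{agree}) gives $\beta^i(w')\cap D=t\cap D$. Hence $(t\cap D)\cup(u\setminus D)\in\Sigma^i$, which says that $R^j$ splits $\Sigma^i$. Lemma \ref{pairwise} now applies.
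\end{proof}

The next lemma is the central step. Its proof shows that if greedy play can always reach an equilibrium, then adjacent resources are complements, in the sense familiar from network flows \cite{GP}, and that this forces the exchange property.

\begin{lemma}\label{disjoint}
If $\Sigma$ is not exchangeable, then for every $m\ge2$ there is a symmetric affine $m$-player game with strategy set $\Sigma$ in which no greedy profile is an equilibrium.
\end{lemma}

\begin{proof}
For adjacent resources $a,b$, the {\em type} of a strategy $x$ is the pair $(\one_x(a),\one_x(b))$. Given $w$, let $\mu_{11},\mu_{10},\mu_{01},\mu_{00}$ be the largest weights of strategies of the four types, with value $-\infty$ for a type that does not occur. By adjacency, $\mu_{11}$ is finite. Consider the inequality
\begin{equation}\label{compl}
\mu_{11}+\mu_{00}\ge\mu_{10}+\mu_{01}.
\end{equation}

{\bf Step 1: if (\ref{compl}) holds for all $w$ and all adjacent $a,b$, then $\Sigma$ is exchangeable.}
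Put $h(w)=\max_{x\in\Sigma}w(x)$. We claim that for all $w$, all $\lambda\ge0$ and all disjoint sets $A,B$ whose union is a clique of $\Gamma$,
\begin{equation}\label{super}
h(w+\lambda\one_A+\lambda\one_B)+h(w)\ \ge\ h(w+\lambda\one_A)+h(w+\lambda\one_B).
\end{equation}
First let $A=\{a\}$ and $B=\{b\}$. Let $x$ and $y$ attain the two maxima on the right, whose sum is then $w(x)+w(y)+\lambda\one_x(a)+\lambda\one_y(b)$. If $\one_x(b)\ge\one_y(b)$, use $x$ in the first maximum on the left and $y$ in the second. If $\one_y(a)\ge\one_x(a)$, do the reverse. Otherwise $x$ has type $10$ and $y$ has type $01$. The right side is then at most $\mu_{10}+\mu_{01}+2\lambda$ and the left side is at least $\mu_{11}+2\lambda+\mu_{00}$, so (\ref{compl}) applies.

For general $A,B$, enumerate both sets and let $A_p,B_q$ be their initial segments. Put $f(p,q)=h(w+\lambda\one_{A_p}+\lambda\one_{B_q})$. We have just shown that $f(p,q)+f(p-1,q-1)\ge f(p,q-1)+f(p-1,q)$. Summing over $p$ and $q$ gives (\ref{super}).

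Now take $g,t,u\in\Sigma$ and put $I=t\cap u$. Let $h'(w)$ be the largest weight in $\Sigma'=\{x\in\Sigma:I\subseteq x\subseteq t\cup u\}$. For fixed $w$ and large $T$,
\[
h\bigl(w+T\one_I-T\one_{R\setminus(t\cup u)}\bigr)=h'(w)+T|I| .
\]
So (\ref{super}) holds for $h'$ as well, for the same cliques of $\Gamma$.

Let $K$ be maximal among the cliques of $\Gamma$ with $g\cap(t\triangle u)\subseteq K\subseteq t\triangle u$, and put $Q=(t\triangle u)\setminus K$. Apply (\ref{super}) to $h'$ with
\[
A=K\cap t,\qquad B=K\cap u,\qquad w=\one_Q-\one_K,\qquad\lambda=|Q|+2 .
\]
Using $t$ and $u$ in the two maxima on the right gives
\begin{equation}\label{tight}
h'(w+\lambda\one_K)+h'(w)\ \ge\ (\lambda-1)|K|+|Q|.
\end{equation}
We have $h'(w)\le|Q|$, with equality only if $I\cup Q\in\Sigma$. Next consider the weights $w+\lambda\one_K$. A member of $\Sigma'$ that contains $K$ equals $I\cup K$, by maximality of $K$, and has weight $(\lambda-1)|K|$. Any other member has weight at most $(\lambda-1)(|K|-1)+|Q|$, which is smaller. So (\ref{tight}) forces both $t'=I\cup K$ and $u'=I\cup Q$ to be strategies. They satisfy (\ref{exchange}).

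{\bf Step 2: the game.}
By Step 1, (\ref{compl}) fails for some $w$ and some adjacent $a,b$. Then $\mu_{10}$ and $\mu_{01}$ are finite. Choose $\theta$ with $\mu_{00}<\theta<\mu_{10}+\mu_{01}-\mu_{11}$. Add $\theta-\mu_{10}$ to $w_a$ and $\theta-\mu_{01}$ to $w_b$. The new values satisfy $\mu_{10}=\mu_{01}=\theta>\max(\mu_{11},\mu_{00})$. After a further small increase of $w_a$,
\[
\mu_{10}>\mu_{01}>\max(\mu_{11},\mu_{00}).
\]
Consider any greedy profile of the $m$-player game $G(w,\{a,b\})$. The first $m-1$ players choose strategies of type $11$, to collect both bonuses. The last player is offered no bonus and chooses type $10$. Now $a$ has $m$ users and $b$ has $m-1$, so the first player receives at most $\mu_{11}+M$. By moving to the best strategy of type $01$ she keeps the bonus on $b$ and receives $\mu_{01}+M$, up to the $\varepsilon$ terms. This is a strict gain.
\end{proof}

It remains to construct equilibria that are not greedy.

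\begin{lemma}\label{pin}
Let $F$ be aligned and let $s$ be a profile. For each $C$ in some collection of cells, let $g_C\in\Sigma_C$ consist of resources that are used in $s$. There is an affine game in which $s$ is an equilibrium and, in any greedy play, the first owner of each such $C$ to arrive chooses a strategy containing $g_C$. If $F$ is subset-free, there is also a latency game with these two properties.
\end{lemma}

\begin{proof}
Let $A$ be the union of the sets $g_C$. Put $P_r(k)=\lambda_r\bigl(c(s)_r+\frac12-k\bigr)$, where $\lambda_r=M$ on $A$ and $\lambda_r=1$ elsewhere. A player deviating from $s$ loses $\lambda_r/2$ for each resource $r$ that she drops or adds, so $s$ is an equilibrium. The first owner of $C$ is offered at least $M/2$ for each resource of $g_C$. For large $M$ she takes all of them.

If $F$ is subset-free, so is each $\Sigma_C$. Let $\ell_r(k)$ equal $\varepsilon k$, plus $1$ if $r\notin A$, plus $M$ if $k>c(s)_r$. Any deviation from $s$ adds a resource and costs more than $M$, so $s$ is an equilibrium for large $M$. For the first owner of $C$, the choice $g_C$ costs $\varepsilon|g_C|$, which is less than $1$ for small $\varepsilon$. Every other member of $\Sigma_C$ has a resource outside $A$ and costs more than $1$.
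\end{proof}

\begin{proposition}\label{nec}
If $Z(G)\subseteq NE(G)$ for all affine $G\in\G(F)$, then $F$ satisfies the condition of Theorem \ref{main}(a). If $Z(G)=NE(G)$ for all affine $G\in\G(F)$, then it satisfies the condition of Theorem \ref{main}(b).
\end{proposition}

\begin{proof}
By Lemma \ref{align}, $F$ is aligned. Suppose $\Sigma_C$ is not exchangeable for some shared cell $C$. Use the payoffs of Lemma \ref{disjoint} on $C$, with $m=|N(C)|$, and any decreasing affine payoffs elsewhere. Then no greedy profile is an equilibrium. This proves the first assertion.

For the second, we may assume the condition of (a). If the condition of (b) fails, one of two cases occurs.

{\bf Case 1: a shared cell $C$ has a bad configuration.}
Let it consist of $g,t,u$ and $a,b$. Choose a profile $s$ in which one owner plays $t$ in $C$ and all other owners play $u$. Exchanging $t,u$ towards $g$ gives $g_C\in\Sigma_C$ with $\{a,b\}\subseteq g_C\subseteq t\cup u$. In the game of Lemma \ref{pin}, $s$ is an equilibrium, and every greedy profile has a player who uses both $a$ and $b$. There is no such player in $s$.

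{\bf Case 2: the incidence graph has a cycle $i_1,C_1,i_2,\dots,i_k,C_k,i_1$.}
Each $\Sigma_{C_l}$ has at least two members, so we can choose $g_{C_l},t_l\in\Sigma_{C_l}$ with $g_{C_l}\not\subseteq t_l$. Choose $s$ so that in $C_l$ player $i_l$ plays $g_{C_l}$ and all other owners play $t_l$. In the game of Lemma \ref{pin}, $s$ is an equilibrium. If $s$ were greedy, $i_l$ would have to be the first owner of $C_l$ to arrive. Then $i_l$ would precede $i_{l+1}$ for every $l$ modulo $k$, which is impossible.
\end{proof}

Propositions \ref{suff} and \ref{nec} prove Theorem \ref{main}. The first two cases of Theorem \ref{sym} follow from Theorem \ref{main}, and the third is Lemma \ref{disjoint}. Its final assertions hold because $NE(G)$ is never empty.

\subsection{Latency Games}\label{seclat}

A {\em transversal} of a family is a set that meets all its members. Let $\tau(\Sigma)$ be the family of inclusion-minimal transversals. If $a\in B\in\tau(\Sigma)$, then by minimality some member of $\Sigma$ meets $B$ in $a$ alone. We use two classical facts about a subset-free family $\Sigma$ with nonempty support.
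\begin{itemize}
\item $\tau(\tau(\Sigma))=\Sigma$ (Edmonds and Fulkerson \cite{EF}).
\item $\Sigma$ is series-parallel, that is, it is the family of minterms of a monotone read-once formula, if and only if $|g\cap B|=1$ for all $g\in\Sigma$ and $B\in\tau(\Sigma)$ (Gurvich \cite{Gur}; see also \cite{KLNSW}).
\end{itemize}

\begin{lemma}\label{cut}
Let $F$ be subset-free, $i\ne j$, $B\in\tau(\Sigma^j)$, $g\in\Sigma^i$ and $a\in g\cap B$. Suppose some $u\in\Sigma^i$ is disjoint from $(B\setminus g)\cup\{a\}$. Then for every $M\ge2$ there is a latency game such that, after any greedy play with $j$ last, player $i$ pays more than $M$ and could pay less than $1$ by deviating.
\end{lemma}

\begin{proof}
Choose a generic $v>0$ with $v(R)<1/2$ for which $g$ is the lightest member of $\Sigma^i$. Since $\Sigma^i$ is subset-free, it suffices to make $v$ much smaller on $g$ than elsewhere. Let $y_r$ be the number of players other than $j$ whose lightest strategy contains $r$. Put
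\[
\ell_r(k)=v_r+\varepsilon k+\begin{cases}M,&r=a\text{ and }k>y_r,\\ 2M,&r\in B\setminus\{a\}\text{ and }k>y_r,\\ 0,&\text{otherwise.}\end{cases}
\]
Take $\varepsilon>0$ small enough to preserve strict comparisons of $v$-weights, with $\varepsilon n|R|<1/2$. Call the last term the surcharge.

By induction along the order, each player before $j$ chooses her lightest strategy, since it carries no surcharge. In particular $i$ chooses $g$. Player $j$ must use a resource of $B$ and faces a surcharge on each of them. So she chooses a strategy that meets $B$ in $a$ alone. Now $a$ has $y_a+1$ users, and $i$ pays more than $M$. If $i$ moves to $u$, each resource $r$ that she uses in $B$ lies in $g\setminus\{a\}$ and still has $y_r$ users. She pays no surcharge, so her cost is less than $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{latency}]
In a latency game a non-minimal strategy is strictly worse than any strategy it properly contains, whoever else is present. Passing to $F_{\min}$ therefore changes neither $Z(G)$ nor $NE(G)$, and we may assume that $F$ is subset-free. Sufficiency in (a) and (b) follows from Theorems \ref{structure} and \ref{main}.

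Suppose $Z(G)\subseteq NE(G)$ for all latency games. Fix $i\ne j$, and let $B\in\tau(\Sigma^j)$ meet $R^i$. Take any $g\in\Sigma^i$ that meets $B$, and any $a\in g\cap B$. By Lemma \ref{cut}, $(B\setminus g)\cup\{a\}$ is a transversal of $\Sigma^i$. It contains some $B'\in\tau(\Sigma^i)$, and $a\in B'$ because $B'$ meets $g$. Since $a\in R^j$, the same argument with $i$ and $j$ interchanged shows that $B'$ contains a transversal of $\Sigma^j$. Minimality of $B$ gives $B'=B$. Therefore
\begin{equation}\label{common}
B\in\tau(\Sigma^i),\qquad B\subseteq R^i\cap R^j,\qquad |g\cap B|=1\quad\text{for all }g\in\Sigma^i.
\end{equation}

Put $D=R^i\cap R^j$. If $D=\emptyset$, the hypotheses of Lemma \ref{pairwise} are trivial for this pair. Otherwise, (\ref{common}) and its mirror image show that $\tau(\Sigma^i)=\mathcal B\cup\mathcal B^i$ and $\tau(\Sigma^j)=\mathcal B\cup\mathcal B^j$, where the members of $\mathcal B$ lie in $D$ and those of $\mathcal B^i,\mathcal B^j$ avoid $D$. Applying $\tau$ again gives
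\[
\Sigma^i=\tau(\mathcal B)\otimes\tau(\mathcal B^i),\qquad\Sigma^j=\tau(\mathcal B)\otimes\tau(\mathcal B^j),
\]
where $\tau$ of the empty family is $\{\emptyset\}$. By Lemma \ref{pairwise}, $F$ is aligned.

If $i\ne j$ own a cell $C$, each $B\in\tau(\Sigma_C)$ belongs to $\tau(\Sigma^j)$ and meets $R^i$. By (\ref{common}) it meets each member of $\Sigma_C$ exactly once. Gurvich's theorem shows that $\Sigma_C$ is series-parallel, which proves (a). Necessity in (b) now follows from Cases 1 and 2 in the proof of Proposition \ref{nec}, using the latency game of Lemma \ref{pin}.

For (c), Gurvich's theorem gives $g\in\Sigma$, $B\in\tau(\Sigma)$ and distinct $a,b\in g\cap B$. Some strategy $u$ meets $B$ in $b$ alone, so Lemma \ref{cut} applies. The game is symmetric, so its conclusion holds for every order of arrival, after renaming the players.
\end{proof}

\subsection{Recognizing the Game Forms}\label{seccomp}

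\begin{proof}[Proof of Theorem \ref{complexity}]
Cells and traces are computed directly. The form is aligned exactly when the owners of each cell have the same trace on it and each $|\Sigma^i|$ equals the product of the sizes of its traces on the cells. Exchangeability is a condition on five strategies at a time, and a bad configuration involves three. Together with a test for cycles, this gives the polynomial algorithms.

For hardness we map a 3-CNF formula, with clauses $c_1,\dots,c_m$ and $m\ge2$, to a form $F$. If the formula is satisfiable, some $G\in\G(F)$ will have $Z(G)\cap NE(G)=\emptyset$. If it is not, all $G\in\G(F)$ will have $NE(G)\subseteq Z(G)$. As $NE(G)\ne\emptyset$, this proves both claims.

{\bf The construction.}
We start with a variant of the forbidden pairs construction of \cite{GMO}. A directed multigraph $H$ has a vertex $c_l$ for each clause. For each occurrence $o$ of a literal in $c_l$, add a directed path from $c_l$ to $c_{l+1}$, with indices modulo $m$. The path has one internal vertex $(o,o')$ for each occurrence $o'$ of the opposite literal. The vertices $(o,o')$ and $(o',o)$ are {\em mates}, and each $c_l$ gets a new isolated vertex as its mate. Write $\bar v$ for the mate of $v$. A directed cycle selects one occurrence from each clause. So the formula is satisfiable exactly when some directed cycle contains no two mates.

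For each arc $e$, create resources $p_e,q_e$ and an {\em arc player} with strategies $\{p_e\}$ and $\{p_e,q_e\}$. For each pair of mates, create a {\em vertex player} with strategies $S_v$ and $S_{\bar v}$, where
\[
S_v=\{q_e:e\text{ enters }v\}\cup\{p_e:e\text{ leaves }\bar v\}.
\]
Finally, add a fresh private resource to every strategy. This makes the form subset-free, and we omit these resources from the notation. Each $p_e$ and each $q_e$ is owned by one arc player and one vertex player.

{\bf Case 1: the formula is satisfiable.}
Take a directed cycle with no two mates. For its arcs $e$, put $P_{p_e}(k)=6-4k$ and $P_{q_e}(k)=3-2k$. All other resources pay $-\varepsilon k$, with $\varepsilon$ too small to affect the comparisons below. Let $v$ be on the cycle, with entering arc $e$ and leaving arc $f$. As $\bar v$ is not on the cycle, the only resources that matter to the player of $v$ are $q_e\in S_v$ and $p_f\in S_{\bar v}$.

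The arc player $f$ always uses $p_f$. So in a full profile $S_{\bar v}$ is worth $-2$, while $S_v$ is worth at least $-1$. In every equilibrium the player of $v$ therefore chooses $S_v$. Then $q_e$ is worth $-1$ to the arc player $e$, who declines it.

In greedy play, consider the first to arrive among the players of the vertices and arcs of the cycle. If she is the player of $v$, she chooses $S_{\bar v}$, worth $2$, over $S_v$, worth $1$. If she is the arc player $e$, she takes $q_e$, worth $1$. So no greedy profile is an equilibrium.

{\bf Case 2: the formula is not satisfiable.}
Let $G\in\G(F)$ and $s\in NE(G)$, and let $t^i$ be the strategy that $i$ does not play. For $i\ne j$, draw an arrow $i\to j$ if $s^j$ meets $t^i\setminus s^i$. Every arrow joins a vertex player and an arc player.

Suppose the player of an arc $e$ from $v$ to $v'$ lies on a cycle of arrows. She has an outgoing arrow, so she plays $\{p_e\}$ and her successor uses $q_e$. The successor thus plays $S_{v'}$. The unplayed strategy of her predecessor contains $p_e$, so it is $S_{\bar v}$, and the predecessor plays $S_v$. A cycle of arrows therefore yields a directed cycle of $H$ all of whose vertices $v$ have $S_v$ played. Such a cycle contains no two mates, a contradiction.

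So the players can be ordered with $j$ before $i$ whenever $i\to j$. Suppose the players before $i$ follow $s$. When $i$ arrives, all users of $t^i\setminus s^i$ are present, so these resources offer her exactly what they offer in a deviation from $s$. The resources of $s^i\setminus t^i$ offer at least what they pay in $s$. Since $s$ is an equilibrium, $s^i$ is a best response on arrival. Hence $s\in Z(G)$.
\end{proof}

\section{Summary}

Greedy play reaches equilibrium for all monotone payoffs exactly when the form is a product of symmetric forms whose shared factors are exchangeable. It reaches all equilibria as well exactly when those factors are tree representable and the incidence graph is a forest. For latency games the same statements apply to the minimal strategies, where exchangeable means series-parallel. On symmetric forms, the exchange property also decides whether every monotone game has a greedy equilibrium, and tree representability decides whether all equilibria are always greedy. On asymmetric forms these last two questions are coNP-hard.

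\end{document}
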